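# Quickest Detection of a Metastable Failure: A Sharp Threshold for Anticipation

Claude

*Autonomous unpublished manuscript*

## Abstract

When the change time $\tau_a$ is the failure time of a hidden process, the data may carry a warning before the change. We ask when this warning can be used, under the criterion
$$\mathsf E\big[(\tau_s-\tau_a)_++\kappa(\tau_s-\tau_a)_-\big].$$
The hidden process is a nonlinear recursion in $\mathbb R^d$ with step size $1/N$, driven by Gaussian noise and observed in Gaussian noise. It fails on leaving a convex domain, and the sensor mean then jumps. We assume one metastable state, one most likely route to failure, and an identifiability condition. The mean time to failure is $e^{N(V+o(1))}$.

We find the optimal exponent of the mean eagerness $\mathsf E[(\tau_s-\tau_a)_-]$, over all stopping rules, at every lead time or delay of order $N$. There is a threshold at $\Theta=2V$, where $\Theta$ is the least energy of a hidden path that imitates the approach to failure and then recovers.

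- If $\Theta<2V$, alarming in time with non-vanishing probability forces exponentially large mean eagerness. For fixed $\kappa\ge1$ the optimal cost is asymptotic to $t^*N$, where $t^*>0$ solves a variational equation.
- If $\Theta>2V$, failure can be announced order $N$ samples ahead with mean eagerness $O(N)$. Under observability and transversality conditions, the optimal cost for fixed $\kappa\ge1$ is asymptotic to $(\log N)/K$, where $K$ is the relative entropy of the jump.

CUSUM rules cost at least $c\sqrt N$ when their increments are memoryless, have non-positive drift at the metastable state, and come from a fixed finite-dimensional class of polynomial growth. The threshold is computed in closed form for a scalar model.

## 1 Introduction

In quickest change detection (QCD), an observation process $\{Y_n\}$ changes its statistics at a random time $\tau_a$. A *policy* raises an alarm at a stopping time $\tau_s$ of the observations. Most Bayesian theory takes $\tau_a$ to be independent of the data that precede it. Physical failures are seldom like this: a hidden state moves toward the edge of its operating region, and the sensors register the excursion before anything breaks.

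Cooper and Meyn [1] formulate QCD with this situation in mind. They let $\tau_a$ be the absorption time of a hidden Markov chain, which gives a partially observed Markov decision process (POMDP). They also charge a premature alarm according to how premature it is:
$$J=\mathsf{MDD}+\kappa\,\mathsf{MDE},\qquad \mathsf{MDD}=\mathsf E[(\tau_s-\tau_a)_+],\qquad \mathsf{MDE}=\mathsf E[(\tau_a-\tau_s)_+].\tag{1}$$
The two terms are the *mean detection delay* and the *mean detection eagerness*.

Their analysis fixes a finite chain and lets $\kappa\to\infty$. In that limit they approximate the POMDP by a conditionally independent (C.I.) model, in which the approach to failure plays no role. The question behind the formulation remains: when can a policy profit from the approach to failure, and by how much?

We answer this for rare failures of the following model:
$$Z_{n+1}=Z_n+\tfrac1N\,[\,b(Z_n)+W_{n+1}],\qquad Z_0=x_\circ,\qquad \tau_a=\min\{n:Z_n\notin D\},\tag{2}$$
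$$Y_n=h(Z_n)\mathbf 1_{n<\tau_a}+h_1\mathbf 1_{n\ge\tau_a}+B_n .\tag{3}$$
Here $\{W_n\}$ and $\{B_n\}$ are independent sequences of i.i.d. standard Gaussian vectors, and $x_\circ$ is a metastable equilibrium. As $N\to\infty$ the mean time to failure is $e^{N(V+o(1))}$. The last order $N$ steps before failure follow a deterministic path, the *precursor*.

The obstacle to using the precursor is that healthy trajectories can imitate it. Heuristically, the chain has $e^{NV}$ opportunities to do so in its lifetime. Each yields an imitation followed by a recovery with probability $e^{-N\Theta}$. An alarm raised on such an imitation is early by a further lifetime $e^{NV}$. This suggests comparing $\Theta$ with $2V$, and we prove that no policy escapes the comparison.

**Contributions.** All results assume (A1)–(A4) of Section 2: one metastable state, one precursor, and identifiability of the equilibrium from which the precursor starts. They also assume that $D$ is bounded and convex and that $h_1\notin h(\bar D)$. The drift need not be a gradient, and the sensor may have lower dimension than the state.

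**1.** *The exact trade-off.* Consider all policies that stop by time $\tau_a+tN$ with probability at least $p\in(0,1)$, where $t$ may have either sign. Theorem 3.3 shows that their least mean eagerness is
$$\exp\big(N[\min\{V,\,2V-C(t)\}+o(1)]\big),$$
where $C$ is the value of a deterministic control problem.

**2.** *A threshold for anticipation.* If $\Theta<2V$, an alarm that comes in time with non-vanishing probability has exponentially large mean eagerness. If $\Theta>2V$, a warning of order $N$ samples is possible with mean eagerness $O(N)$ (Corollary 3.4).

**3.** *The optimal cost.* Let $J^*$ be the infimum of (1) over all policies. For fixed $\kappa\ge1$, Theorems 4.1 and 4.2 give
$$J^*\sim t^*N\quad\text{if }\Theta<2V,\qquad\qquad J^*\sim\frac{\log N}{K}\quad\text{if }\Theta>2V ,\tag{4}$$
with both constants identified. The second statement needs the additional regularity (B1)–(B2). The theorems also allow $\kappa$ to grow with $N$. At $\Theta=2V$ we obtain only $J^*=o(N)$.

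**4.** *A limit of CUSUM.* Take the design class of [1] with memoryless increments, a finite basis of polynomial growth, and the usual sign constraint. Every rule in this class costs at least $c\sqrt N$ when $\kappa\ge1$ (Proposition 4.3). In the second regime of (4) its cost therefore exceeds the optimum by an unbounded factor.

**Literature.** The Bayesian problem is due to Shiryaev [2], and the criterion (1) appears in Karatzas [3]. Asymptotic theory for dependent data and hidden Markov models is developed in [4, 5]. Absorption times of hidden chains are treated in [6, 7], and data-dependent change times in [8]. The asymptotic results for hidden chains in [1, 5, 7] keep the hidden dynamics fixed, so the time needed to reach failure from the healthy state does not grow.

The closest optimality results concern tracking a stopping time through noisy observations [9]. Burnashev and Tchamkerten [10] obtain sharp square-root asymptotics for a Gaussian random walk that drifts toward its boundary. Passage there is a typical event, and there is no metastable state to which the walk can recover. Optimal fixed-horizon alarms for level crossings go back to [11].

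Whether noise-induced transitions admit early warning has been debated in climate science and ecology [12, 13, 14]. Boettiger and Hastings [14] observe that the proposed indicators also accompany large deviations that lead to no transition, and they call for a decision-theoretic treatment. The concentration of escapes on an optimal path is classical [15, 16], and it is used to construct a warning indicator in [17]. We know of no earlier result giving the optimal performance, over all stopping rules, for a partially observed noise-induced exit.

Several tools are borrowed. Proposition 2.1 is a discrete-time form of Freidlin–Wentzell theory [15]. The energy (6) is Mortensen's [18], and its link with small-noise filtering on a finite horizon is due to Hijab [19] and James and Baras [20]. The matched filter is in the spirit of Hoeffding's test [21], and the converses use change of measure as in Lai [22].

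**Organization.** Section 2 describes the model. Section 3 gives the trade-off between lead time and eagerness, and Section 4 the optimal cost. An example is solved in Section 5, and Section 6 concludes. The longer proofs are in the Appendix.

## 2 A Metastable POMDP

### 2.1 Notation and basic assumptions

The following hold throughout, and none of the data depend on $N$.

- The set $D\subset\mathbb R^d$ is bounded, open and convex, and $x_\circ\in D$.
- The functions $b:\mathbb R^d\to\mathbb R^d$ and $h:\mathbb R^d\to\mathbb R^q$ are bounded and Lipschitz.
- $K_{\min}:=\frac12\min_{x\in\bar D}|h(x)-h_1|^2>0$.

An *orbit* is a solution of $\dot x=b(x)$. The *action* of an absolutely continuous path is
$$I_{[s,t]}(\psi)=\tfrac12\int_s^t|\dot\psi-b(\psi)|^2 .$$
Let $Q(x,x')$ be the infimum of the action over paths in $\bar D$ from $x$ to $x'$, of any duration. It obeys the triangle inequality. It is Lipschitz, as one sees by moving along segments at unit speed. The *barrier* and the *recovery cost* are
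$$V=Q(x_\circ,\partial D),\qquad R(x)=Q(x,x_\circ).$$

**Assumptions for the metastable model.**

**(A1)** *One trap.* We have $V>0$. There is a finite set $E\subset D$ of zeros of $b$, containing $x_\circ$, on which $R=0$. Every forward orbit that remains in $\bar D$ converges to a point of $E$.

**(A2)** *One gate.* There is $x_\bullet\in E$ such that either $x_\bullet=x_\circ$, or $Q(x_\circ,x_\bullet)=V$ and $Q(x_\bullet,\partial D)=0$. Every $a\in E\setminus\{x_\circ,x_\bullet\}$ has $Q(x_\circ,a)>V$.

**(A3)** *One precursor.* Exactly one path $\phi:(-\infty,0]\to\bar D$ satisfies $\phi(0)\in\partial D$ and
$$Q(x_\circ,\phi(s))+I_{[s,0]}(\phi)=V\quad\text{for all }s\le0 .$$
Moreover $\phi(s)\to x_\bullet$ as $s\to-\infty$. We write $x_*=\phi(0)$.

**(A4)** *Identifiability.* The only orbit $x:\mathbb R\to\bar D$ with $h(x(s))\equiv h(x_\bullet)$ is $x\equiv x_\bullet$.

These cover the two classical pictures. If $x_\bullet=x_\circ$, the chain climbs against the drift to reach the boundary. Otherwise it first crosses a saddle $x_\bullet$ and is then carried to the boundary by the drift. In both cases
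$$I_{(-\infty,0]}(\phi)=V-Q(x_\circ,x_\bullet)=Q(x_\bullet,\partial D).\tag{5}$$

Also $\phi(s)\in D$ for $s<0$. Otherwise a shift of $\phi$ would satisfy (A3), making $\phi$ periodic.

### 2.2 Metastability and the precursor

**Proposition 2.1** (Lifetime and final approach). *Assume (A1)–(A3). The following hold for large $N$.*

*(i) For $x\in\bar D$ and $\eta>0$ there is $r>0$ such that, from any initial state,*
$$\mathsf E\sum_{n<\tau_a}\mathbf 1\{|Z_n-x|\le r\}\le e^{N(Q(x,\partial D)+\eta)}.$$
*Moreover $\sup_x\mathsf E_x[\tau_a]\le e^{N(V+o(1))}$.*

*(ii) For $x\in D$ and $\eta>0$ there is $r>0$ such that $\mathsf E_{x'}[\tau_a]\ge e^{N(V-R(x)-\eta)}$ whenever $|x'-x|\le r$.*

*(iii) For each integer $S\ge1$ and each $\delta>0$ there is $c>0$ such that, with probability at least $1-e^{-cN}$,*
$$\tau_a\ge SN\quad\text{and}\quad |Z_{\tau_a-i}-\phi(-i/N)|<\delta\ \text{ for }0\le i\le SN .$$

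## 3 Lead Time versus Eagerness

### 3.1 The imitation energy

Around a failure, the mean of the observations follows the *template*
$$y(s)=h(\phi(s))\ \ (s<0),\qquad y(s)=h_1\ \ (s\ge0).$$
A trajectory that has not failed can produce the same data if the sensor noise makes up the difference. The energy required is
$$\mathcal A_{[s,t]}(\psi)=I_{[s,t]}(\psi)+\tfrac12\int_s^t|h(\psi)-y|^2 .\tag{6}$$
For a terminal cost $g\in\{0,\,R,\,R\wedge V\}$ and $t\in\mathbb R$, define
$$C_g(t)=Q(x_\circ,x_\bullet)+\inf_{\psi:(-\infty,t]\to\bar D}\big\{\mathcal A_{(-\infty,t]}(\psi)+g(\psi(t))\big\}.\tag{7}$$
The two quantities that appear in the results are
$$C=C_{R\wedge V}=\min\{C_R,\ C_0+V\},\qquad \Theta=C_R(0).$$
The *imitation energy* $\Theta$ is the least cost of reaching the gate, reproducing the data up to the moment of failure, and returning to $x_\circ$.

**Lemma 3.1.** *Assume (A1)–(A3).*

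*(i) Each $C_g$ is finite, non-decreasing and Lipschitz. For $t'\ge t\ge0$ we have $C_g(t')\ge C_g(t)+K_{\min}(t'-t)$.*

*(ii) $\Theta\le V+R(x_*)$. If $x_\bullet=x_\circ$ then $\Theta\le V$.*

*(iii) $C(t)=\min\{C_R(t),2V\}$ for $t\le0$.*

**Proof.** Taking $\psi=\phi$ and using (5) gives $C_g(0)\le V+g(x_*)$. Each $g$ satisfies $g(\psi(t))\le I_{[t,t']}(\psi)+g(\psi(t'))$. Restricting a path therefore gives the lower bounds in (i), and extending it by a constant gives the Lipschitz bound.

For (ii), suppose $x_\bullet=x_\circ$. We must show $R(x_*)=0$. Let $\mathcal K$ be the set of points whose forward orbit remains in $\bar D$. It is closed and forward invariant, and it contains every $x$ with $Q(x,\partial D)>0$. By (A1), $R=0$ on $\mathcal K$.

By (A3), $Q(\phi(s),\partial D)=I_{[s,0]}(\phi)$, which tends to $V>0$ as $s\to-\infty$. Let $s_0\le0$ be the first time it vanishes. Then $\phi(s_0)\in\mathcal K$, and $\phi$ is an orbit on $[s_0,0]$. Hence $x_*\in\mathcal K$.

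For (iii), if $x_\bullet\ne x_\circ$ then $C_0(t)=V$ for $t\le0$. Otherwise $C_R(t)\le V$ by (ii). $\blacksquare$

### 3.2 A matched filter

Fix $t\in\mathbb R$, an integer $S>2|t|$ and $\delta>0$. Put $L=(S+t)N$; integer parts are omitted throughout. The *matched filter* stops at
$$\sigma=\min\Big\{n\ge L:\ \max_{j\le L}\Big|\sum_{i=1}^j\big[Y_{n-L+i}-y(-S+i/N)\big]\Big|\le\delta N\Big\}.\tag{8}$$

**Proposition 3.2** (Performance of the matched filter). *Assume (A1)–(A4), and fix $t$ and $\eta>0$. There is an integer $T$ such that, for all large $S$, then all small $\delta$, then all large $N$,*
$$\mathsf P\{\sigma<\tau_a\}\le e^{N(V-C_0(t)+\eta)},\qquad \mathsf P\{\sigma+TN<\tau_a\}\le e^{N(V-C_R(t)+\eta)}.$$
*Moreover $\mathsf P\{\sigma\le\tau_a+tN\}\to1$.*

The strong Markov property and Proposition 2.1(i) turn these bounds into
$$\mathsf E[(\tau_a-\sigma)_+]\le TN\,\mathsf P\{\sigma<\tau_a\}+e^{N(V+o(1))}\,\mathsf P\{\sigma+TN<\tau_a\}\le e^{N(2V-C(t)+2\eta)}.\tag{9}$$

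### 3.3 Performance limits

Let $\mathsf{MDE}^*(t,p)$ be the infimum of $\mathsf{MDE}$ over all policies with $\mathsf P\{\tau_s\le\tau_a+tN\}\ge p$. These policies may use the whole exponentially long history.

**Theorem 3.3** (Optimal trade-off). *Under (A1)–(A4), for every $t\in\mathbb R$ and $p\in(0,1)$,*
$$\lim_{N\to\infty}\frac1N\log\mathsf{MDE}^*(t,p)=\min\{V,\ 2V-C(t)\}.$$

The upper bound follows from (9) and from the policy $\tau_s=0$. The lower bound is proved in Section A.4.

**Corollary 3.4** (Threshold for anticipation). *Assume (A1)–(A4), and let $\ell\ge0$.*

*(i) If $C_R(-\ell)<2V$, then $\mathsf{MDE}^*(-\ell,p)$ grows exponentially in $N$ for each $p\in(0,1)$.*

*(ii) If $C_R(-\ell)>2V$, there are policies with $\mathsf P\{\tau_s\le\tau_a-\ell N\}\to1$ and $\mathsf{MDE}=O(N)$.*

*In particular, (i) holds at $\ell=0$ when $\Theta<2V$, and (ii) holds for some $\ell>0$ when $\Theta>2V$.*

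**Proof.** Part (i) follows from Theorem 3.3 and Lemma 3.1(iii). Part (ii) follows from the first inequality in (9). The last claim uses continuity of $C_R$. $\blacksquare$

Lemma 3.1(ii) gives two obstructions that no sensor of the form (3) satisfying (A4) can remove. If $R(x_*)<V$, then $\Theta<2V$. If there is no saddle to cross, then $\Theta\le V$ and the exponent at $t=0$ equals $V$. On the exponential scale, a timely alarm is then no better than an alarm at time zero.

## 4 The Optimal Cost

### 4.1 Two phases

The penalty $\kappa\ge1$ may now depend on $N$.

**Theorem 4.1** (Linear phase). *Assume (A1)–(A4) and $N^{-1}\log\kappa\to k\in[0,\infty)$. Then $J^*/N\to t^*$, where $t^*\ge0$ is the unique non-negative solution of*
$$C(t^*)=2V+k .$$
*We have $t^*>0$ if and only if $k>0$ or $\Theta<2V$.*

**Proof.** Existence, uniqueness and the last claim follow from Lemma 3.1.

Let $0\le t<t^*$ and $p\in(0,1)$. If a policy has $\mathsf P\{\tau_s\le\tau_a+tN\}\ge p$, then $\kappa\,\mathsf{MDE}$ is exponentially large by Theorem 3.3. Otherwise $\mathsf{MDD}\ge(1-p)tN$. This gives the lower bound.

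For $t>t^*$, take $\tau_s=\sigma\wedge\sigma'$, with $\sigma$ from (8) and $\sigma'$ the backup rule of Lemma A.4. By (9), $\kappa\,\mathsf{MDE}\to0$. By the Cauchy–Schwarz inequality,
$$\mathsf{MDD}\le tN+O(N)\,\mathsf P\{\sigma>\tau_a+tN\}^{1/2}=tN+o(N).\qquad\blacksquare$$

As a check, suppose that $h$ is constant and that $x_\circ$ is the only complete orbit in $\bar D$. Then $C(t)=K_{\min}t$ for $t\ge0$, so $J^*\sim(2V+k)N/K_{\min}$. This is the C.I. formula $\log(\kappa/\varrho^2)/K_{\min}$ with hazard rate $\varrho=e^{-NV}$.

In general $C$ grows linearly, so the term $2V$ becomes negligible as $k\to\infty$. There is thus no conflict with the fixed-model limit of [1].

The other phase requires some regularity.

**(B1)** *Transversality.* The boundary $\partial D$ is $C^1$ near $x_*$, and $b(x_*)$ has a positive outward normal component.

**(B2)** *Observability.* The functions $b$ and $h$ are $C^1$ near $x_\bullet$, and the matrix pair $(\nabla b(x_\bullet),\nabla h(x_\bullet))$ is observable.

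**Theorem 4.2** (Logarithmic phase). *Assume (A1)–(A4), (B1)–(B2), $\Theta>2V$ and $\log\kappa=o(N)$. Then*
$$J^*\sim\frac{\log(\kappa N)}{K},\qquad K=\tfrac12|h_1-h(x_*)|^2 .$$

The policy that attains this cost uses the early warning to decide when to look for the jump. The matched filter rules out recovery. The same data then locate $\tau_a$ to within about $\sqrt N$ samples, and a test for the jump is run only from there on. A false alarm now has about $\sqrt N$ opportunities and costs about $\kappa\sqrt N$, which explains the factor $\log(\kappa N)$.

### 4.2 Mismatched CUSUM

The rules studied in [1] take the form
$$\mathcal X_{n+1}=\max\{0,\mathcal X_n+F(Y_{n+1})\},\qquad \mathcal X_0=0,\qquad \tau_s=\min\{n:\mathcal X_n\ge H\}.$$
Let $\pi_0$ be the Gaussian law with mean $h(x_\circ)$ and identity covariance.

**Proposition 4.3** (Lower bound for CUSUM). *Assume (A1)–(A3) and $\kappa\ge1$. Let $\mathcal G$ be a finite-dimensional linear space of measurable functions on $\mathbb R^q$ of polynomial growth. There is $c>0$ such that, for large $N$, every $F\in\mathcal G$ with $\pi_0(F)\le0$ and every $H>0$ give $J\ge c\sqrt N$.*

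## 5 A Solvable Model

Take $d=q=1$ and $D=(-4,a)$ with $a>0$. On $\bar D$ let
$$b(x)=|x+1|-1,\qquad h(x)=\nu x,$$
with sensor gain $\nu>0$. Extend both to be bounded and Lipschitz, and choose any $h_1\notin h(\bar D)$. The trap is $x_\circ=-2$ and the gate is $x_\bullet=0$.

In one dimension, $Q(x,x')$ is twice the integral of the part of $b$ that opposes the motion. Hence $Q(x_\circ,-4)=4$, $V=2$ and $R(x)=(x_+)^2$. A path satisfying (A3) ends at $a$ and has zero action while it is non-negative, so $\phi(s)=ae^s$. All the assumptions hold.

**Proposition 5.1.** *With $\omega=\sqrt{1+\nu^2}$, for $\ell\ge0$,*
$$C_R(-\ell)=2+a^2e^{-2\ell}\,\frac{\omega-1}{\omega+1}.$$

**Proof.** By a time shift it suffices to take $\ell=0$. Replacing $\psi$ by $\psi_+$ does not increase the objective in (7). For $\psi\ge0$ of finite energy, $\psi$ vanishes at $-\infty$ and
$$\tfrac12\int_{-\infty}^0(\dot\psi-\psi)^2+\psi(0)^2=\tfrac12\int_{-\infty}^0(\dot\psi+\psi)^2 .$$
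So we minimize the convex functional $\frac12\int_{-\infty}^0[(\dot\psi+\psi)^2+\nu^2(\psi-ae^s)^2]$. Its stationarity conditions are $\ddot\psi=\omega^2\psi-\nu^2ae^s$ and $\dot\psi(0)+\psi(0)=0$. The solution is
$$\psi(s)=a\Big(e^s-\frac{2}{\omega+1}e^{\omega s}\Big).$$
It lies in $(0,a)$, so it is feasible, and its value is $a^2(\omega-1)/(\omega+1)$. $\blacksquare$

The threshold is therefore $a^2(\omega-1)/(\omega+1)=2$. If $a\le\sqrt2$, no gain reaches it. If $a=2$, the critical gain is $\nu=2\sqrt2$. For fixed $\kappa\ge1$ the optimal cost is of order $N$ below this gain, and asymptotic to $2\log N/(h_1-2\nu)^2$ above it.

Above the threshold, the supremum of the lead times attainable with mean eagerness $O(N)$ is $\ell^*N$, where
$$\ell^*=\tfrac12\log\frac{a^2(\omega-1)}{2(\omega+1)} .$$

## 6 Conclusions

In the model (2)–(3), the value of a precursor is decided by the cheapest imitation of it that ends in recovery. The comparison is with twice the barrier because the eagerness criterion counts the lifetime twice: once for the opportunities to raise a false alarm, and once for its cost.

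Several cases are not covered. We do not know the order of $J^*$ at $\Theta=2V$. We have not treated several traps or precursors, non-Gaussian noise, or sensors with no jump at failure. Proposition 4.3 does not address CUSUM increments with memory.

## A Appendix

Throughout, $c$ denotes a positive constant that may change, and all estimates are for large $N$. We continue the recursion (2) after $\tau_a$ and write $\mathcal F_n=\sigma(W_i,B_i:i\le n)$.

### A.1 Large deviations and deterministic lemmas

Let $z^n(s)$ and $\beta^n(s)$, $s\ge0$, be the linear interpolations of $Z_{n+sN}$ and $N^{-1}\sum_{i=1}^{sN}B_{n+i}$. By convexity, $z^n$ lies in $D$ between any two consecutive times at which $Z$ does.

We use Mogulskii's theorem [23, Section 5.1]. It states that the interpolated partial sums of i.i.d. standard Gaussian vectors, divided by $N$, satisfy a large deviation principle in $C[0,T]$. The speed is $N$ and the good rate function is $\frac12\int|\dot w|^2$.

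Call a step *long* if $|W_n|>N^{3/4}$. This has probability at most $e^{-cN^{3/2}}$. Without long steps, Gronwall's inequality shows that $z^n$ is within $o(1)$ of the solution of $z=Z_n+\int b(z)+w$, where $w$ is the interpolated noise.

The contraction principle now gives a large deviation principle for $(z^n,\beta^n)$, along any convergent sequence of starting points. Its good rate function is $I(\psi)+\frac12\int|\dot\beta|^2$. Compactness of $\bar D$ gives the following uniform versions. Infima are over pairs that start in $\bar D\times\{0\}$.

**(U)** If $\mathcal C$ is closed and $m$ is less than the infimum of the rate over $\mathcal C$, then $\mathsf P\{(z^n,\beta^n)\in\mathcal C\mid\mathcal F_n\}\le e^{-Nm}$ on $\{Z_n\in\bar D\}$.

**(L)** Given $\psi$ of finite action and $\delta,\eta>0$, there is $r>0$ such that $\mathsf P\{\|z^n-\psi\|_\infty<\delta\mid\mathcal F_n\}\ge e^{-N(I(\psi)+\eta)}$ on $\{|Z_n-\psi(0)|\le r\}$.

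**(G)** If closed sets decrease to $\mathcal C$, the infima of the rate increase to the infimum over $\mathcal C$. This remains true after adding a continuous function of $\psi(0)$.

Proposition 2.1(i) is proved from (L) alone. It implies that a long step up to time $\tau_a$ has superexponentially small probability, and we discard that event when estimating probabilities. Rounding and the overshoot at $\tau_a$ then move a path by $o(1)$. This is absorbed by thickening closed sets and applying (G).

Let $\gamma_v$ denote the Gaussian measure with mean $v$ and identity covariance, in any dimension. The next inequality is standard.

**Lemma A.1.** *If $\gamma_v(\mathsf A)\ge e^{-\alpha}$ and $\frac12|v-v'|^2\le\alpha'$, then $\gamma_{v'}(\mathsf A)\ge\exp(-(\sqrt\alpha+\sqrt{\alpha'})^2)$.*

**Proof.** For conjugate exponents $p,p'$, Hölder's inequality gives $\gamma_v(\mathsf A)\le\gamma_{v'}(\mathsf A)^{1/p}e^{(p'-1)\alpha'}$. Hence $-\log\gamma_{v'}(\mathsf A)\le p\alpha+p'\alpha'$. Minimize over $p$. $\blacksquare$

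**Lemma A.2.** *Fix $r,\eta>0$ and $A<\infty$. Under (A1), parts (i) and (ii) hold for all large integers $T$. Under (A3)–(A4), part (iii) holds for all large integers $S$.*

*(i) A path in $\bar D$ with $I_{[0,T]}\le A$ is at distance less than $r$ from $E$ at some integer time.*

*(ii) A path in $\bar D$ satisfies $I_{[0,T]}(\psi)\ge R(\psi(0))-\eta$.*

*(iii) A path in $\bar D$ with $\mathcal A_{[-S,-S/2]}\le A$ is at distance less than $r$ from $x_\bullet$ at some integer time in that interval.*

**Proof.** Suppose (iii) fails for arbitrarily large $S$. By the pigeonhole principle, the offending paths contain segments with lengths tending to infinity and energies tending to zero. Recenter these at integer times.

By the Arzelà–Ascoli theorem and lower semicontinuity, a subsequence converges to a complete orbit in $\bar D$. Since $y(s)\to h(x_\bullet)$ as $s\to-\infty$, this orbit has $h\equiv h(x_\bullet)$. It is at distance at least $r$ from $x_\bullet$ at integer times, contradicting (A4).

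The same argument with (A1) proves (i). For (ii), apply (i) with $A=\max R$, and use that $R\le cr$ within distance $r$ of $E$. $\blacksquare$

**Lemma A.3.** *Assume (A1)–(A4). Fix $t$, $g$ and $\eta>0$.*

*(i) There are $r>0$ and $S_0$ such that every path $\psi:[s,t]\to\bar D$ with $s\le-S_0$ and $|\psi(s)-x_\bullet|\le r$ satisfies*
$$Q(x_\circ,x_\bullet)+\mathcal A_{[s,t]}(\psi)+g(\psi(t))\ge C_g(t)-\eta .$$

*(ii) Some $\eta$-optimal path in (7) lies in $D$ and agrees with $\phi$ on a half-line $(-\infty,-S]$.*

**Proof.** Extend the path in (i) by following $\phi$ on $(-\infty,s-1]$, and a straight segment on $[s-1,s]$. Since $b(x_\bullet)=0$ and $\phi$ has finite action, the added energy tends to zero as $r\to0$ and $S_0\to\infty$. This proves (i).

For (ii), take a nearly optimal $\psi$. By Lemma A.2(iii) it is within $r$ of $x_\bullet$ at some arbitrarily remote time $s$. On $[s,t]$ replace it by $(1-\epsilon)\psi+\epsilon x_\bullet$. This path lies in $D$, and its cost converges to that of $\psi$ on $[s,t]$ as $\epsilon\to0$. Now extend it as in (i). $\blacksquare$

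### A.2 Proof of Proposition 2.1

**Part (i).** Choose a path from $x$ to a point outside $\bar D$, of duration $T$ and action at most $Q(x,\partial D)+\eta/4$. By (L) there is $r$ such that the chain, started within $r$ of $x$, exits within $TN$ steps with probability at least $p_N=e^{-N(Q(x,\partial D)+\eta/2)}$. Therefore
$$p_N\sum_n\mathsf P\{n<\tau_a,\ |Z_n-x|\le r\}\le\sum_n\mathsf P\{n<\tau_a\le n+TN\}\le TN .$$

The orbit from $x$ either reaches $\partial D$ or converges to $E$, where $R=0$. In either case $Q(x,\partial D)\le V$. Covering $\bar D$ by finitely many balls gives the second claim.

**A look-back bound.** For $v>0$ let $\mathcal S_v=\{x\in\bar D:Q(x_\circ,x)\le v\}$, and let $\theta_v$ be the exit time from $D\cap\mathcal S_v$. For a closed set $\mathcal C$ of paths on $[0,S]$, put
$$m(\mathcal C)=\inf\{Q(x_\circ,\psi(0))+I(\psi):\ \psi\in\mathcal C,\ \psi(0)\in\bar D\}.$$
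Fix $\eta>0$, $A<\infty$ and a finite $m\le m(\mathcal C)$. We claim that for small $r$ there is $T$ such that, for all $n$ and whenever $|Z_0-x_\circ|<r$,
$$\begin{aligned}\mathsf P\{n<\theta_v,\ z^n\in\mathcal C\}\le{}& e^{-NA}\,\mathsf P\{\tau_a>n-TN\}\\&+\sum_{a\in E\cap\mathcal S_v}e^{-N(m-Q(x_\circ,a)-\eta)}\sum_{j=(n-TN)_+}^n\mathsf P\{j<\tau_a,\ |Z_j-a|\le r\}.\end{aligned}\tag{10}$$

Take $r$ smaller than the distance from $\mathcal S_v$ to $E\setminus\mathcal S_v$. Suppose first that $Z_j$ is at distance at least $r$ from $E$ for all $(n-TN)_+\le j\le n$. Then $n\ge TN$. Lemma A.2(i), together with (U) at time $n-TN$, gives the first term.

Otherwise $|Z_j-a|\le r$ for some such $j$ and some $a\in E\cap\mathcal S_v$. Then $z^j$ starts within $r$ of $a$, stays in $\bar D$ until some time $u\le T$, and continues with a path in $\mathcal C$. These paths form a closed set. By the triangle inequality their action is at least $m-Q(x_\circ,a)-cr$. Applying (U) at time $j$ gives the second term.

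**Part (ii).** Take $v=V-\eta$ with $\eta$ small. Then $\mathcal S_v$ is a compact subset of $D$, and $E\cap\mathcal S_v=\{x_\circ\}$. If $\theta_v=n+1$ and that step is not long, then $Q(x_\circ,Z_n)\ge v-\eta$. So (10) gives $\mathsf P\{\theta_v=n+1\}\le e^{-N(V-4\eta)}$ for every $n$.

Hence $\tau_a\ge e^{N(V-5\eta)}$ with probability tending to one, uniformly over starting points near $x_\circ$. This proves (ii) at $x_\circ$.

For general $x\in D$, choose a path in $D$ from $x$ to $x_\circ$ with action at most $R(x)+\eta$. Such a path is obtained by contracting a nearly optimal path toward $x_\circ$ and prepending a short segment. Now use (L) and the Markov property.

**Part (iii).** By (A2) we can choose $v>V$ with $E\cap\mathcal S_v=\{x_\circ,x_\bullet\}$. Both points satisfy $Q(a,\partial D)=V-Q(x_\circ,a)$. Summing (10) over $n$ and using part (i), we see that
$$\sum_n\mathsf P\{n<\theta_v,\ z^n\in\mathcal C\}\ \text{ is exponentially small whenever }m(\mathcal C)>V.\tag{11}$$
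Taking $\mathcal C=\{\psi:\psi(0)\in\bar D,\ Q(x_\circ,\psi(0))\ge(V+v)/2\}$ shows that $\mathsf P\{\theta_v<\tau_a\}$ is exponentially small.

For an integer $S'\ge S$, let $\mathcal C_{S'}$ be the set of paths $\psi:[-S',0]\to\bar D$ with $\psi(0)\in\partial D$ and $\sup_{[-S,0]}|\psi-\phi|\ge\delta$. With the time origin shifted, $m(\mathcal C_{S'})\ge V$, and the infimum is attained when finite.

Suppose equality held for every $S'$. Each minimizer would then satisfy the equation in (A3) on $[-S',0]$. A limit of these minimizers would satisfy it on $(-\infty,0]$ and differ from $\phi$, contradicting uniqueness. So $m(\mathcal C_{S'})>V$ for some $S'$.

By (G), the same holds for a slight thickening of $\mathcal C_{S'}$. Apply (11) to this set; the relevant term is $n=\tau_a-S'N$. Finally, $\mathsf P\{\tau_a<S'N\}$ is exponentially small by (U), since $V>0$. $\blacksquare$

### A.3 Proof of Proposition 3.2

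We prove the second bound with $4\eta$ in place of $\eta$. Choose $T$ from Lemma A.2(ii). Choose $r$ small enough for Lemma A.3(i), and for Proposition 2.1(i) at $x_\bullet$. Take $A>C_R(t)+1$. Then take $S\ge2S_0$ large enough for Lemma A.2(iii).

Suppose the inequality in (8) holds at a time $n$ with $n+TN<\tau_a$. Let $(\psi,\beta)$ be $(z^{n-L},\beta^{n-L})$, shifted to start at time $-S$. Then $\psi$ lies in $\bar D$ on $[-S,t+T]$, and
$$\Big|\int_s^u(h(\psi)-y)+\beta(u)-\beta(s)\Big|\le3\delta,\qquad -S\le s\le u\le t.\tag{12}$$
These are closed conditions. At $\delta=0$ they force $\dot\beta=y-h(\psi)$, so the rate on $[s,t]$ equals $\mathcal A_{[s,t]}(\psi)$. By (G) we may compute infima at $\delta=0$, with arbitrarily small loss. There are two cases.

*Case 1: $\psi$ is at distance at least $r$ from $x_\bullet$ at every integer time in $[-S,-S/2]$.* By Lemma A.2(iii) and (U), this has conditional probability at most $e^{-N(A-1)}$ given $\mathcal F_{n-L}$. Summing over $n-L<\tau_a$ gives at most $e^{N(V-C_R(t)+o(1))}$.

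*Case 2: $|\psi(s)-x_\bullet|\le r$ at one of these finitely many times $s$.* By Lemmas A.2(ii) and A.3(i), the rate on $[s,t+T]$ at $\delta=0$ is at least $C_R(t)-Q(x_\circ,x_\bullet)-2\eta$. Apply (U) at the sample time corresponding to $s$. By Proposition 2.1(i) and (5), the expected number of times before $\tau_a$ at which the chain is within $r$ of $x_\bullet$ is at most $e^{N(V-Q(x_\circ,x_\bullet)+\eta)}$. Multiplying the two estimates gives the bound.

The first bound is proved in the same way, without the extra time $T$ and with $g=0$.

For the last claim, Proposition 2.1(iii) shows that the observation means in the window ending at $\tau_a+tN$ converge uniformly to the template, in probability. The noise $B$ is independent of $\tau_a$, so its partial sums over this window are $o(N)$ in probability. $\blacksquare$

**Lemma A.4** (Backup rule). *Assume (A1). For each $A<\infty$ there is a policy $\sigma'$ with $\mathsf E[(\tau_a-\sigma')_+]\le e^{-NA}$ and $\mathsf E[(\sigma'-\tau_a)_+^2]=O(N^2)$.*

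**Proof.** Use (8) with the constant template $h_1$ and a window of $T'N$ samples. A path in $\bar D$ needs energy at least $K_{\min}T'$ to match this template. For small $\delta$, (U) and (G) give
$$\mathsf P\{\sigma'<\tau_a\}\le\mathsf E[\tau_a]\,e^{-N(K_{\min}T'-1)} .$$
With $T'$ large, Proposition 2.1(i) yields the first bound. Disjoint windows after $\tau_a$ match independently, each with probability tending to one. This yields the second. $\blacksquare$

### A.4 Proof of the lower bound in Theorem 3.3

Fix $\eta>0$, and let $r$ be the radius in Proposition 2.1(ii) at $x_\bullet$. Take $\psi$ from Lemma A.3(ii) with $g=R\wedge V$. Enlarge the integer $S>|t|$ so that $|\phi(-S)-x_\bullet|<r/2$. Put
$$L=(S+t)N,\qquad \bar y=\big(y(-S+i/N)\big)_{1\le i\le L},\qquad \mu=\tfrac12\int_{-S}^t|h(\psi)-y|^2 .$$
Choose $\epsilon>0$ with $(\sqrt\epsilon+\sqrt{\mu+\eta})^2\le\mu+2\eta$. The number $\delta<r/2$ is taken small enough for the steps below.

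Define the disjoint events
$$\Gamma_n=\Big\{\tau_a=n+SN,\ \ \max_{0\le i\le SN}|Z_{n+i}-\phi(-S+i/N)|<\delta\Big\}.$$
Their union has probability tending to one, by Proposition 2.1(iii). Consider any policy with $\mathsf P\{\tau_s\le\tau_a+tN\}\ge p$.

**Step 1:** *Policies that stop before the precursor.* Suppose $\sum_n\mathsf P(\Gamma_n\cap\{\tau_s\le n\})\ge p/3$. Then, with probability at least $p/3$, the chain comes within $r$ of $x_\bullet$ at some time in $[\tau_s,\tau_a)$. Apply the strong Markov property at the first such time. Since $R(x_\bullet)=0$, we get $\mathsf{MDE}\ge(p/3)e^{N(V-\eta)}$, as required.

We may therefore assume that
$$\sum_n\mathsf P(\Gamma_n\cap\{n<\tau_s\le n+L\})\ge p/3 .\tag{13}$$

**Step 2:** *The policy is often ready to respond to the template.* On $\{\tau_s>n\}$, let $\mathsf A_n\subset\mathbb R^{qL}$ be the set of continuations $(Y_{n+1},\dots,Y_{n+L})$ on which the policy stops by time $n+L$. Define the $\mathcal F_n$-measurable event
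$$\Sigma_n=\big\{n<\tau_s\wedge\tau_a,\ \ |Z_n-\phi(-S)|<\delta,\ \ \gamma_{\bar y}(\mathsf A_n)\ge e^{-\epsilon N}\big\}.$$

Given $\mathcal F_n$ and the entire hidden path, the continuation has law $\gamma_v$, where $v$ lists the observation means. On $\Gamma_n$ we have $\frac12|v-\bar y|^2\le\epsilon N/4$ if $\delta$ is small. By Lemma A.1, $\gamma_v(\mathsf A_n)<e^{-\epsilon N/4}$ on $\Gamma_n\cap\{\tau_s>n\}\setminus\Sigma_n$. These outcomes contribute at most $e^{-\epsilon N/4}$ to (13), so $\sum_n\mathsf P(\Gamma_n\cap\Sigma_n)\ge p/4$.

For small $\delta$, (U) and (G) give $\mathsf P(\Gamma_n\mid\mathcal F_n)\le e^{-N(I_{[-S,0]}(\phi)-\eta)}$. Hence
$$\sum_n\mathsf P(\Sigma_n)\ge\frac p4\,e^{N(I_{[-S,0]}(\phi)-\eta)} .\tag{14}$$

**Step 3:** *Each such time is exposed to an imitation.* Choose a tube about $\psi$ on $[-S,t]$ that is thin enough for three properties:

- It lies in $D$.
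- Hidden paths in it have $\frac12|v-\bar y|^2\le N(\mu+\eta)$.
- Its endpoints lie in the ball given by Proposition 2.1(ii) at $\psi(t)$.

Take $\delta$ below the radius that (L) provides for this tube.

On $\Sigma_n$, the chain follows the tube with conditional probability at least $e^{-N(I_{[-S,t]}(\psi)+\eta)}$. Given such a path, Lemma A.1 shows that the policy stops by $n+L$ with probability at least $e^{-N(\mu+2\eta)}$. The expected remaining lifetime at time $n+L$ is at least $1$, and also at least $e^{N(V-R(\psi(t))-\eta)}$. With $g=R\wedge V$, we obtain
$$\mathsf E\big[(\tau_a-\tau_s)_+\mathbf 1\{n<\tau_s\le n+L\}\big]\ge\mathsf P(\Sigma_n)\exp\Big(N\big[V-\mathcal A_{[-S,t]}(\psi)-g(\psi(t))-4\eta\big]\Big).$$

Sum over $n$. Each outcome is counted at most $L$ times on the left. Since $\psi=\phi$ before time $-S$, (5) gives
$$I_{[-S,0]}(\phi)-\mathcal A_{[-S,t]}(\psi)=V-Q(x_\circ,x_\bullet)-\mathcal A_{(-\infty,t]}(\psi).$$
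Combining this with (14) and the $\eta$-optimality of $\psi$,
$$L\cdot\mathsf{MDE}\ge\frac p4\,e^{N(2V-C(t)-6\eta)} .\qquad\blacksquare$$

### A.5 Proof of Theorem 4.2

Write $\lambda=\log(\kappa N)$ and $\rho=\sqrt{\lambda/N}$. Then $\lambda\to\infty$ and $\rho\to0$.

Since $\Theta>2V$, Lemma 3.1(ii) gives $x_\bullet\ne x_\circ$. By (5), $\phi$ is then an orbit. Let $\xi_s(x)$ denote the flow, and $t_D(x)$ its exit time from $D$.

By (B1), orbits near $x_*$ cross $\partial D$ at a speed bounded away from zero. Together with Gronwall's inequality this gives two facts, for $x$ near any compact piece of $\phi((-\infty,0))$:

- The function $t_D$ is Lipschitz there.
- A path within a small distance $\epsilon$ of $\xi_\cdot(x)$ leaves $D$ at time $t_D(x)+O(\epsilon)$.

#### Upper bound

Fix $\eta\in(0,1)$.

**Step 1:** *The policy.* Define $O_x(u)=\int_0^uh(\xi_s(x))\,ds$ for $u\in[0,1]$. The map $x\mapsto O_x$ is $C^1$ near $x_\bullet$, and (B2) says that its derivative there is injective. Hence, on some closed ball $U\subset D$ about $x_\bullet$,
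$$\|O_x-O_{x'}\|_\infty\ge c|x-x'|.\tag{15}$$

Choose $\ell\in(0,1)$ with $C_R(-\ell)>2V$. Let $\sigma$ be the matched filter for $t=-\ell$. By Proposition 3.2 we can choose $T,S,\delta$ so that
$$\mathsf P\{\sigma+TN<\tau_a\}\le e^{-N(V+c)},\tag{16}$$
and so that $\phi((-\infty,-S])$ lies in the interior of $U$.

At time $\sigma$, let $n_0=\sigma-(S-\ell)N$ be the start of the matching window. Let $\hat x$ minimize
$$\max_{j\le N}\Big|N^{-1}\sum_{i=1}^jY_{n_0+i}-O_x(j/N)\Big|$$
over a finite $\rho$-net of $U$. The predicted failure time is $\hat\tau=n_0+N\,t_D(\hat x)$, which may be infinite.

Put $m=(1+\eta)\lambda/K$ and $w=c_1\rho N$, where $c_1$ is chosen below. For a small $\epsilon>0$, let $\sigma''$ be the first $n\ge\max\{\sigma,\hat\tau-w\}$ at which
$$\Big|\frac1m\sum_{i=n-m+1}^nY_i-h_1\Big|\le\epsilon .\tag{17}$$
The policy is $\tau_s=\sigma''\wedge\sigma'$, with $\sigma'$ from Lemma A.4 for $A=1$.

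**Step 2:** *The prediction is accurate.* Let $S'=S+T+1$, and let $\varsigma$ be the first $n$ with $|Z_n-\phi(-S')|<\epsilon$. Let $\Omega_W$ be the event that $\varsigma<\tau_a$ and that the partial sums of $W$ over the next $(S'+1)N$ steps are at most $c_2\rho N$ in norm. Define $\Omega_B$ in the same way with $B$, and put
$$\Omega=\Omega_W\cap\Omega_B\cap\{\tau_a\le\sigma+TN\}.$$
For large $c_2$, the Gaussian maximal inequality, Proposition 2.1(iii) and (16) give $\mathsf P(\Omega^c)=O(e^{-4\lambda})$.

On $\Omega_W$, Gronwall's inequality gives
$$|Z_{n'}-\xi_{(n'-n)/N}(Z_n)|\le c\rho,\qquad \varsigma\le n\le n'\le\varsigma+(S'+1)N.\tag{18}$$
Consequently $\tau_a-\varsigma=(S'+O(\epsilon))N$, and
$$|Z_{\tau_a-i}-\phi(-i/N)|=O(\epsilon),\qquad 0\le i\le\tau_a-\varsigma.\tag{19}$$

For small $\epsilon$, the inequality in (8) therefore holds on $\Omega$ at time $\tau_a-\ell N$. So on $\Omega$ we have $\tau_a-TN\le\sigma\le\tau_a-\ell N$. It follows that $n_0\ge\varsigma$, that $Z_{n_0}\in U$, and that $Z_{n_0}$ is within $O(\epsilon)$ of $\phi([-S-T,-S])$.

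By (18) and the definition of $\Omega_B$, the normalized partial sums of $Y$ after $n_0$ are within $c\rho$ of $O_{Z_{n_0}}$. Then (15) gives $|\hat x-Z_{n_0}|\le c\rho$. The two facts about exit times now show that, for large $c_1$,
$$|\hat\tau-\tau_a|\le w\quad\text{on }\Omega .$$

**Step 3:** *Delay.* On $\Omega$ the test (17) is running from time $\tau_a$ onward. Disjoint blocks of $m$ post-change samples pass it independently, each with probability tending to one. So $\Omega$ contributes at most $m(1+o(1))$ to $\mathsf{MDD}$. By Lemma A.4 and the Cauchy–Schwarz inequality, $\Omega^c$ contributes $O(Ne^{-2\lambda})=o(1)$.

**Step 4:** *Eagerness.* Since $\sigma''\ge\sigma$,
$$(\tau_a-\tau_s)_+\le(\tau_a-\sigma')_++(\tau_a-\sigma-TN)_++TN\,\mathbf 1_{\Omega^c}+2w\,\mathbf 1_{\Omega\cap\{\sigma''<\tau_a\}} .$$
The first two terms have exponentially small means, by Lemma A.4, (16) and Proposition 2.1(i). The third has mean $O(Ne^{-4\lambda})$. All three vanish after multiplication by $\kappa$.

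The last event requires that $\Omega_W$ occur and that (17) hold at some $n\in[\tau_a-2w,\tau_a)$. Condition on the hidden path. By (19), the means of the samples involved are $h(x_*)+O(\epsilon)$. For small $\epsilon$, each such $n$ therefore passes with probability at most
$$\exp\Big(-\tfrac m2\big(\sqrt{2K}-O(\epsilon)\big)^2\Big)\le e^{-(1+\eta/2)\lambda}.$$
The contribution to $\kappa\,\mathsf{MDE}$ is at most a constant times $\kappa w^2e^{-(1+\eta/2)\lambda}=O(\lambda e^{-\eta\lambda/2})$, which tends to zero.

Thus $J^*\le(1+\eta+o(1))\lambda/K$.

#### Lower bound

Fix $\eta\in(0,1/2)$. Suppose that, along a subsequence, some policy has $J\le(1-2\eta)\lambda/K$. Put $m=(1-\eta)\lambda/K$ and $M=2\lambda/(\eta K)$. Define
$$f_j(Z)=\mathsf P\{j-m\le\tau_a-\tau_s\le j+M\mid Z\}.$$
Since $\kappa\ge1$, Markov's inequality gives $\mathsf E[f_0(Z)]\ge\eta/2$. Hence
$$\mathsf P\{f_0(Z)\ge\eta/4\}\ge\eta/4.\tag{20}$$
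We show that the failure can be postponed by $j$ steps at little cost, for each integer $j\in[M+\sqrt N,\,M+2\sqrt N]$. Note that $j^2/N=o(\lambda)$. All estimates below are uniform in $j$.

**Step 1:** *A delayed copy of the hidden chain.* Let $\varsigma$ be the first entrance time into a small ball about $\phi(-1)$. If $\varsigma\ge\tau_a$, put $Z'=Z$. Otherwise let $Z'=Z$ up to time $\varsigma$, and run $Z'$ for $j$ further steps by (2) with independent noise. With $\Delta=Z'_{\varsigma+j}-Z_\varsigma$ and $n_1=\lfloor N/2\rfloor$, continue by
$$Z'_{\varsigma+j+i}=Z_{\varsigma+i}+(1-i/n_1)_+\Delta,\qquad i\ge0 .$$

Then $Z'$ obeys (2) with an extra predictable drift. This drift is $O(|\Delta|)$ during $n_1$ steps and zero at all others. Since $\mathsf E|\Delta|^2=O(j^2/N^2)$, the chain rule for relative entropy gives
$$D\big(\mathrm{Law}(Z')\,\big\|\,\mathrm{Law}(Z)\big)=O(j^2/N)=o(\lambda).\tag{21}$$
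Also, on $\{\varsigma<\tau_a\}$, the difference $Z'_{\varsigma+i}-Z_{\varsigma+i}$ has mean square $O(j^2/N^2)$ for every $i\ge0$.

**Step 2:** *The two chains produce similar data.* By Proposition 2.1(iii), $\varsigma<\tau_a$ with probability tending to one. After $\varsigma$ the chain follows the flow. It stays away from $\partial D$ for $n_1$ steps, and it exits between times $\varsigma+3N/4$ and $\varsigma+2N$. With probability tending to one, we therefore have the following.

- The exit time of $Z'$ is exactly $\tau_a+j$.
- $\sum_{n<\tau_a}|h(Z'_n)-h(Z_n)|^2=o(\lambda)$, by Markov's inequality.
- $Z'_n=Z_{n-j}=x_*+o(1)$ for $\tau_a\le n\le\tau_a+m$, by Proposition 2.1(iii).

Let $v$ and $v'$ list the observation means up to time $\tau_a+m$ under $Z$ and $Z'$. Then $\frac12|v-v'|^2=mK+o(\lambda)$.

Let $\mathsf A$ be the set of observation strings on which the policy stops in $[\tau_a-M,\tau_a+m]$. Then $f_0(Z)=\gamma_v(\mathsf A)$ and $f_j(Z')=\gamma_{v'}(\mathsf A)$. By (20) and Lemma A.1,
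$$\mathsf P\{f_j(Z')\ge e^{-(1-\eta/2)\lambda}\}\ge\eta/8 .$$

**Step 3:** *Counting early alarms.* For any event, data processing gives $P'(\cdot)\log(1/P(\cdot))\le D(P'\|P)+\log2$. With (21), this yields
$$\mathsf E[f_j(Z)]\ge e^{-(1-\eta/2)\lambda-o(\lambda)} .$$
There are about $\sqrt N$ values of $j$. Each value of $\tau_a-\tau_s$ is counted by at most $m+M+1$ of them, and every value counted is at least $\sqrt N$. Therefore
$$\kappa\,\mathsf{MDE}\ge\frac{\kappa\sqrt N}{m+M+1}\sum_j\mathsf E[f_j(Z)]\ge e^{\eta\lambda/2-o(\lambda)} .$$
This contradicts $J=O(\lambda)$. $\blacksquare$

### A.6 Proof of Proposition 4.3

If $F$ is almost everywhere constant, the rule never stops. Otherwise rescale $F$ and $H$ so that $F=G-\alpha$, with $\alpha\ge0$, $\pi_0(G)=0$ and $\pi_0(G^2)=1$. Up to null sets, these functions $G$ form a compact subset of a finite-dimensional space. Hence the variance of $G(Y_n)$ is bounded below and its third absolute moment is bounded above, uniformly over $G$ and over all means in $h(\bar D)\cup\{h_1\}$.

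Suppose $J\le c_0\sqrt N$, and put $w=8c_0\sqrt N$. Then $\mathsf P\{|\tau_s-\tau_a|\le w\}\ge7/8$. Fix a small $\epsilon>0$, and put $n_1=\tau_a-\epsilon N$ and $n_2=\tau_a-w-1$. With probability tending to one, $n_1\ge0$.

**Step 1:** *An accurate alarm must start from zero shortly before failure.* Suppose that $|\tau_s-\tau_a|\le w$ and that $\mathcal X_n>0$ throughout $[n_1,n_2]$. Since $F\le|G|$,
$$H-\sum_{n_2<n\le\tau_a+w}|G(Y_n)|\ \le\ \mathcal X_{n_1}+\sum_{n_1<n\le n_2}F(Y_n)\ <\ H .$$
Condition on the hidden path and on all observations outside $(n_1,n_2]$. The sum in the middle then has independent terms. The Berry–Esseen theorem, followed by averaging, bounds the probability of this event by $c(w+1)/\sqrt{\epsilon N}$. This is at most $1/4$ if $c_0$ is small relative to $\sqrt\epsilon$.

So with probability at least $1/2$, the statistic equals zero at some time in $[n_1,n_2]$ and then reaches $H$ by time $\tau_a+w$. By monotonicity of the recursion, the statistic restarted from zero at time $n_1$ does the same.

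**Step 2:** *Such an alarm is too easy to imitate.* Let $L=\epsilon N+w$. Let $\mathsf A$ be the set of strings of length $L$ on which the statistic, started from zero, reaches $H$. By Step 1, $\gamma_v(\mathsf A)\ge1/2$ for some $v$ with entries in $h(\bar D)\cup\{h_1\}$.

With probability tending to one, the hidden chain stays close to $x_\circ$ for the first $L$ steps. Given such a path, Lemma A.1 shows that $\tau_s\le L$ with probability at least $e^{-c\epsilon N}$, where $c$ does not depend on $\epsilon$. Proposition 2.1(ii) then gives
$$\mathsf{MDE}\ge\tfrac12\,e^{N(V/2-c\epsilon)} .$$
Choose $\epsilon<V/(4c)$ first, and then $c_0$ as in Step 1. This contradicts $J\le c_0\sqrt N$. $\blacksquare$
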